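# Local Coverage of Conformal Regression with a Single AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets are valid on average, but they can undercover on parts of the input space. Deutschmann, Rigotti and Rodríguez Martínez bounded this deficit by the mutual information between the input and the score, using a total variation lemma and the Bretagnolle–Huber theorem. We prove their bound, with the same constant, by comparing the geometric and arithmetic means of two explicit random variables. The proof needs no statistical distance, and its only analytic ingredient is $\log u\le u-1$. It allows arbitrary input spaces, tied scores and any calibration size. A small change to the two variables gives a stronger bound for rare regions.

## 1 Introduction

Split conformal prediction [2] turns any score function into prediction sets with marginal coverage at least $1-\alpha$. Without further assumptions, informative sets cannot provide this coverage at every input [3]. It is therefore useful to know which properties of a score keep local coverage close to its target.

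Deutschmann, Rigotti and Rodríguez Martínez [1] identified mutual information as one such property. If the input and the score have mutual information $I$, a region of probability $\rho$ loses at most $\sqrt{1-e^{-I}}/\rho$ of the nominal coverage. This is their Theorem S.2, announced as Proposition 2, and it motivates their kernel tuning. We treat it as their main theorem, since it is the only result of their own that they label a theorem. Their other guarantee, global coverage for Jackknife+ rescaled scores, is adapted from [12].

The proof in [1] controls all events at once through total variation, then quotes a theorem relating that distance to information. Only one event matters, however: the input falls in the region and its label is missed. We work directly with that event.

### 1.1 Contributions

- We give a self-contained proof of the local coverage theorem of [1] from one application of the arithmetic–geometric mean (AM–GM) inequality (Section S.1).
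- We show that the same computation lowers the penalty to $\sqrt{1-e^{-I/\rho}}$ (Section S.2).
- For completeness, we prove the global guarantee of [1] by a condensed form of the known counting argument (Section S.3).

### 1.2 Related Work

**Proofs through total variation.** The closest earlier argument is that of [1], completed by a proof of the Bretagnolle–Huber inequality [4]. The shortest such proof we know splits the likelihood ratio into its minimum and maximum with $1$. Another passes through the Hellinger affinity [5, Section 2.4]. Both use the factorization $1-t^2=(1-t)(1+t)$, which we borrow.

**Proofs through a change of measure.** A second approach reduces to two outcomes by data processing and then estimates a Bernoulli divergence [7, 8, 9]. Testing a likelihood ratio against a chosen function, as we do, is the idea behind the Donsker–Varadhan formula [10]. Canonne's note [6] discusses the Bretagnolle–Huber inequality and, as we recall, records a derivation from that formula due to H.-C. Cheng.

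**Conformal guarantees.** Laplante [11] bounds conditional coverage gaps by Kolmogorov–Smirnov distances and passes to relative entropy with Pinsker's inequality. The Jackknife+ counting argument is due to Barber, Candès, Ramdas and Tibshirani [12]. Later treatments include [13, 14].

### 1.3 Definitions

Let $(X_i,y_i)_{i=1,\dots,N+1}$ be i.i.d. in a product $\Omega_X\times\Omega_y$ of measurable spaces. Fix a measurable real-valued score function, conditioning on any independent training data used to build it, and put $s_i=s(X_i,y_i)$. We abbreviate the test quantities $(X_{N+1},y_{N+1},s_{N+1})$ to $(X,y,s)$.

For $\alpha\in[0,1]$, let $k=\lceil(1-\alpha)(N+1)\rceil$. Let $q$ be the $k$-th smallest of $s_1,\dots,s_N$, with $q=+\infty$ if $k=N+1$ and $q=-\infty$ if $k=0$. The prediction set is
$$S^\alpha(x)=\{y'\in\Omega_y: s(x,y')\le q\}.$$

Write $I=\mathrm{MI}(X,s)$, with natural logarithms. By definition, $I<\infty$ means that the law of $(X,s)$ has a density $f$ with respect to the product $P_X\otimes P_s$ of its marginals, and that
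$$I=\mathbb E\log F\ \text{ is finite},\qquad\text{where } F=f(X,s).$$
Note that $0<F<\infty$ almost surely.

## 2 Local Coverage and Mutual Information

### 2.1 The Local Coverage Bound

**Theorem 1 (Local coverage; Theorem S.2 of [1]).** *Suppose that $I<\infty$. For every measurable $\omega\subseteq\Omega_X$ with $\rho=\mathbb P(X\in\omega)>0$,*
$$\mathbb P\big(y\in S^\alpha(X)\mid X\in\omega\big)\ \ge\ 1-\alpha-\frac{\sqrt{1-e^{-I}}}{\rho}.$$

Replacing $\rho$ by a positive lower bound gives Proposition 2 of [1]. The case $I=0$ gives their Proposition 1 on scores independent of the input.

The proof uses a sign $\sigma$, equal to $+1$ when the test point lies in $\omega$ and is missed, and to $-1$ otherwise. With $t=\sqrt{1-e^{-I}}$, consider
$$U=1-t\sigma,\qquad V=\frac{1+t\sigma}{F}.$$
The sign cancels in the product $UV$, so the geometric mean depends only on $I$. The arithmetic mean is linear in the probability of a miss. Comparing the two gives the theorem.

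### 2.2 Rare Regions

Changing $U$ and $V$ outside $\omega$ moves $\rho$ into the exponent.

**Proposition 2 (Localized bound).** *Under the hypotheses of Theorem 1,*
$$\mathbb P\big(y\in S^\alpha(X)\mid X\in\omega\big)\ \ge\ 1-\alpha-\sqrt{1-e^{-I/\rho}}.$$

Bernoulli's inequality gives $1-e^{-I/\rho}\le(1-e^{-I})/\rho$, so this penalty is at most $\sqrt\rho$ times the previous one. For $\alpha=0.05$, $\rho=10^{-2}$ and $I=10^{-4}$, Theorem 1 is vacuous, while Proposition 2 guarantees coverage $0.85$. The order $\sqrt{I/\rho}$ can also be obtained from Lemma 1 of [11] and Pinsker's inequality, with a better constant when $I/\rho$ is small.

## 3 Comparison with Previous Proofs

The shortest complete earlier route we know is the following. Let $\delta$ be the total variation distance between the law of $(X,s)$ and $P_X\otimes P_s$. First, bound the coverage deficit by $\delta/\rho$, as in Lemma S.3 of [1]. Next, identify the event that attains $\delta$ (Scheffé's identity) to obtain
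$$\mathbb E\min(1/F,1)=1-\delta,\qquad \mathbb E\max(1/F,1)\le1+\delta.$$
Finally, apply Jensen's inequality to each of these variables and add, which gives $-I\le\log(1-\delta^2)$.

All the routes below use marginal validity and a change of measure. The table lists what each needs in addition.

| Route | Intermediate quantities | Further steps |
|---|---|---|
| [1] with the minimum/maximum proof | Total variation | Lemma S.3, Scheffé, Jensen twice |
| [1] with the proof in [5] | Total variation, Hellinger affinity | Lemma S.3, Scheffé, Cauchy–Schwarz, Jensen |
| Reduction to two outcomes | Bernoulli relative entropy | Data processing, a two-variable inequality |
| Section S.1 | None | Jensen once (AM–GM) |

The saving comes from the fact that $(1-t\sigma)(1+t\sigma)$ is constant whichever event defines $\sigma$. There is no need to find a worst event or to reduce to it.

## 4 Limitations

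**Size of the simplification.** The earlier proof is already short, so the gain is the removal of its intermediate results. Applied to an arbitrary event, our computation also reproves the Bretagnolle–Huber inequality. We have not seen this one-step form in print, but cannot exclude that it is known. We claim no new idea for the global guarantee in Section S.3.

**Scope of the guarantee.** As in [1], all probabilities average over the calibration sample. The local bounds concern a score fixed before calibration, and they involve its true mutual information rather than an estimate.

## 5 Conclusions

The mutual information bound of [1] follows from marginal validity and one AM–GM inequality. The argument keeps the original constant, handles ties and the random calibration threshold directly, and extends to a stronger bound on rare regions.

---

# Supplementary Material

## S.1 Proof of the Local Coverage Bound

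We use three standard facts, recalled with their proofs.

**(a) Marginal validity.** We have $\mathbb P(s>q)\le\alpha$. Indeed, $s>q$ means that the test score strictly exceeds at least $k$ of the other scores. At most $N+1-k\le\alpha(N+1)$ of the $N+1$ scores can do this, and by symmetry each is equally likely to.

**(b) Change of measure.** For measurable $h\ge0$,
$$\mathbb E\,\frac{h(X,s,q)}{F}=\int_{\{f>0\}}h\;dP_X\,dP_s\,dP_q\ \le\ \int h\;dP_X\,dP_s\,dP_q .$$
This holds because $q$ is independent of $(X,s)$, so that $(X,s,q)$ has law $f\,dP_X\,dP_s\,dP_q$.

**(c) AM–GM.** If $U,V>0$ are integrable and have integrable logarithms, then
$$\exp\big(\tfrac12\,\mathbb E\log UV\big)\le\tfrac12\,\mathbb E(U+V).$$
To see this, let $Z$ be $U$ or $V$ according to an independent fair coin, and take expectations in $\log u\le u-1$ at $u=Z/\mathbb EZ$.

**Proof of Theorem 1.** Suppose that $I>0$, and set $t=\sqrt{1-e^{-I}}\in(0,1)$. Let $B=\{X\in\omega,\ s>q\}$ and $b=\mathbb P(B)$. Define
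$$\sigma=2\cdot\mathbf 1_B-1,\qquad U=1-t\sigma,\qquad V=\frac{1+t\sigma}{F}.$$

Under $P_X\otimes P_s\otimes P_q$, the event $B$ has probability $\rho\,\mathbb P(s>q)$, which is at most $\rho\alpha$ by (a). Hence, using (b) for $V$,
$$\mathbb EU=1+t-2tb,\qquad \mathbb EV\le1-t+2t\rho\alpha .$$
Since $UV=(1-t^2)/F$, we also have
$$\mathbb E\log UV=\log(1-t^2)-I=2\log(1-t^2).$$
So (c) gives
$$1-t^2\ \le\ 1-t\,(b-\rho\alpha).\tag{S.1}$$
Thus $b\le\rho\alpha+t$, and dividing by $\rho$ gives $\mathbb P(y\notin S^\alpha(X)\mid X\in\omega)\le\alpha+t/\rho$.

If $I=0$, use any $t\in(0,1)$. The left side of (c) is then $\sqrt{1-t^2}\ge1-t^2$, so (S.1) still holds, and we let $t\downarrow0$. ∎

## S.2 Proof of the Localized Bound

**Proof of Proposition 2.** The case $I=0$ is covered by Theorem 1. Otherwise set $t=\sqrt{1-e^{-I/\rho}}$, so that $I=-\rho\log(1-t^2)$. Define $U$ and $V$ as above when $X\in\omega$. When $X\notin\omega$, put
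$$U=1-t^2,\qquad V=\frac{1-t^2}{F}.$$
Then
$$\mathbb E\log UV=\big(\rho+2(1-\rho)\big)\log(1-t^2)-I=2\log(1-t^2).$$
As before, (a) and (b) give
$$\begin{aligned}
\mathbb EU&=\rho(1+t)-2tb+(1-\rho)(1-t^2),\\
\mathbb EV&\le\rho(1-t)+2t\rho\alpha+(1-\rho)(1-t^2).
\end{aligned}$$
By (c),
$$1-t^2\le\rho-t\,(b-\rho\alpha)+(1-\rho)(1-t^2),$$
which rearranges to $b/\rho\le\alpha+t$. ∎

## S.3 Global Coverage of Jackknife+ Rescaled Scores

Take real labels and a fixed predictor $m$. For $i\ne j$, let $a_{ij}>0$ be the estimated error scale at $X_i$. It is computed from the data without points $i$ and $j$, by one rule that is symmetric in the remaining points. In [1] this rule is a kernel mean, with a fixed or tuned kernel.

Put $s^+_{ij}=|y_i-m(X_i)|/a_{ij}$. The interval $C^{+\alpha}$ has centre $m(X)$. Its half-width is the $k$-th smallest of the numbers $a_{N+1,j}\,s^+_{j,N+1}$ for $j\le N$, with the conventions of Section 1.3.

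**Proposition S.1 (Global coverage; Proposition 3 of [1]).** *For exchangeable data, $\mathbb P(y\in C^{+\alpha})\ge1-2\alpha$.*

**Proof (following [12]).** Say that $i$ beats $j$ if $i\neq j$ and $s^+_{ij}>s^+_{ji}$. Let $T$ be the set of indices that beat at least $k$ others. By the definition of the half-width, $y\notin C^{+\alpha}$ exactly when $N+1\in T$.

Count the ordered pairs $(i,j)\in T^2$, including the diagonal, in which $i$ does not beat $j$. There are at least $|T|^2/2$, because two indices cannot beat each other. There are at most $(N+1-k)|T|$, by the definition of $T$. Hence $|T|\le2\alpha(N+1)$, and exchangeability gives
$$\mathbb P(N+1\in T)=\frac{\mathbb E|T|}{N+1}\le2\alpha .\qquad∎$$
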